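# Fast Strongly Polynomial Algorithms for Sparse Regularized Partial Optimal Transport and Quadratic Flows

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quadratic and elastic-net regularizers are used in Partial Optimal Transport (POT) because their optimal plans are sparse. Iterative solvers only approximate these plans. The best strongly polynomial bound we know for computing them exactly is $O(n^8\log n)$, from Végh's $O(m^4\log m)$ algorithm for convex quadratic flows. We compute the exact plan, for arbitrary real data, in $O(n^{2.53}+n^{1+\delta}\,\mathrm{nnz})$ expected arithmetic operations, where $\mathrm{nnz}$ is its number of nonzero entries and $\delta>0$ is any constant. We also solve every separable convex quadratic minimum-cost flow problem with $n$ nodes and $m$ arcs in $O(nm^{1+\delta}+n^{2.53})$ expected operations. Neither bound depends on an accuracy, a regularization strength or a Slater constant.

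## 1 Introduction

Optimal Transport (OT) asks for the cheapest way to move one distribution onto another. Partial Optimal Transport moves only a prescribed amount of mass, which makes it robust to outliers [4]. A quadratic regularizer makes the optimal plan unique while keeping many of its entries equal to zero [2, 9].

Nguyen et al. [19] recently gave an accelerated penalty method for regularized POT. It reaches error $\varepsilon$ in $O(n^{7/8}\varepsilon^{-1}\ln(n/\varepsilon))$ iterations of cost $O(n^2\log n)$, with a constant that depends on a Slater margin. Convex flow algorithms reach high accuracy in almost-linear time [6]. Neither guarantee identifies the zero entries, because a positive entry can be arbitrarily small.

This leads to the question of exact algorithms whose operation count depends only on the dimension. For linear costs, such strongly polynomial algorithms are due to Tardos [22] and Orlin [20]. For quadratic costs, the question was raised by Hochbaum [10] and answered for a fixed number of sources in [8]. Végh [24] settled it in general with the bound $O(m^4\log m)$, which to our knowledge has not been improved. The recent almost-linear flow algorithms are only weakly polynomial; see [13] for a discussion.

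**Contributions:**

- We minimize separable convex functions of potential differences over a polynomial-size grid in $O(m^{1+\delta})$ operations, with arbitrary real weights on the terms (Theorem 3.1). The algorithm of Ahuja, Hochbaum and Orlin [1] takes $\tilde O(nm)$.
- We solve separable convex quadratic flow problems exactly in $O(nm^{1+\delta}+n^{2.53})$ expected operations (Theorem 4.6).
- We solve regularized POT exactly in $O(n^{2.53}+n^{1+\delta}\,\mathrm{nnz})$ expected operations (Theorem 5.4). This is always $O(n^{3+\delta})$, and it is truly subcubic whenever $\mathrm{nnz}\le n^{2-\Omega(1)}$.

Alternating between scaling and a trial linear system is Végh's idea, and Lemma 2.1 is a proximity statement in the tradition of [11, 22]. Section 3 uses the data structures of [5, 15] as black boxes. It also borrows from annealing [12], from the contraction rule of [5] and from the rebuilding game of [6]. The new steps are the random update in Section 3, the reduction to $O(n\log m)$ trial systems in Section 4, and the sparse networks and recursion in Section 5.

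## 2 Preliminaries

We count arithmetic operations and comparisons on reals, and operations on words of logarithmic length. There is no floor operation, although a polynomially bounded quotient can be rounded by binary search. "With high probability" means with failure probability below any prescribed inverse polynomial.

### 2.1 Regularized Partial Optimal Transport and Quadratic Flows

Given $\mathbf r,\mathbf c\in\mathbb R^n_+$, a mass $0\le s\le\min(\|\mathbf r\|_1,\|\mathbf c\|_1)$, real costs $C_{ij}$ and weights $\eta_{ij}\ge0$, regularized POT is

$$\min\Big\{\sum_{i,j}C_{ij}X_{ij}+\tfrac12\eta_{ij}X_{ij}^2:\ X\ge0,\ X\mathbf 1\le\mathbf r,\ X^\top\mathbf 1\le\mathbf c,\ \mathbf 1^\top X\mathbf 1=s\Big\}.\tag{1}$$

This includes the quadratic and weighted elastic-net regularizers of [19], since the $\ell_1$ term can be absorbed into $C$. Let $\mathrm{nnz}$ be the least number of nonzero entries in an optimal plan.

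For a directed network $H$, let $Bx$ denote the vector of net outflows of $x$. The *quadratic flow problem* is

$$\min\Big\{\sum_eC_ex_e+\tfrac12\eta_ex_e^2:\ Bx=b,\ 0\le x\le u\Big\},\qquad \eta_e\ge0,\quad u_e\in(0,\infty].\tag{2}$$

An arc is *linear* if $\eta_e=0$.

To write (1) in this form, shift $C$ to be nonnegative. As in [4], add a row of supply $\|\mathbf c\|_1-s$ and a column of demand $\|\mathbf r\|_1-s$. The new entries are linear, with cost $1$ in the corner and $0$ elsewhere. Delete nodes of zero mass. The result is an uncapacitated complete bipartite network.

### 2.2 Potentials and Approximate Optimality

A potential $\phi\in\mathbb R^V$ has *tension* $y_e(\phi)=\phi_v-\phi_w$ on $e=(v,w)$. We write $\|\phi\|=\max\phi-\min\phi$.

**Definition.** A potential $\phi$ is *$\varepsilon$-optimal* for $H$ if some feasible flow $x$ satisfies

$$x_e<u_e\Rightarrow y_e(\phi)\le C_e+\eta_ex_e+\varepsilon,\qquad x_e>0\Rightarrow y_e(\phi)\ge C_e+\eta_ex_e-\varepsilon .$$

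The least such $\varepsilon\ge0$ is $\mathrm{err}_H(\phi)$. For $\varepsilon=0$ these are the KKT conditions.

We perturb $b$ by adding an infinitesimal $\iota>0$ at every node except a root $v_0$, and subtracting $(n-1)\iota$ at $v_0$. Then $b$ is *nondegenerate*: if $\emptyset\ne S\ne V$, then $b(S)$ is not a signed sum of capacities.

The transport network stays feasible under this perturbation. A general network with finite capacities is kept feasible by uncapacitated linear arcs to and from $v_0$, of cost $1+\sum_e(|C_e|+\eta_eu_e)$.

Every number we compute is affine in $\iota$ and is stored as a pair. In the analysis, $\iota$ is a sufficiently small real. Setting $\iota=0$ in an optimal solution solves the unperturbed problem.

**Lemma 2.1.** *For nondegenerate $b$,*
$$\mathrm{err}_H(\phi)\le\|\phi-\psi\|+\mathrm{err}_H(\psi),\qquad \|\phi-\psi\|\le n\,(\mathrm{err}_H(\phi)+\mathrm{err}_H(\psi)).$$
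*In particular, the optimal potential $\phi^*$ is unique up to a constant.*

*Proof.* The first inequality is immediate. If the second fails, the sorted values of $\phi-\psi$ have a gap larger than the sum of the two errors. Let $S$ be the nodes above the gap, and let $x,x'$ be the flows certifying $\phi,\psi$.

The definition gives $x_e\ge x'_e$ on arcs leaving $S$ and $x_e\le x'_e$ on arcs entering $S$. Equality is possible only at $0$ or $u_e$. Both flows send $b(S)$ out of $S$, so equality holds on all these arcs. This contradicts nondegeneracy. ∎

## 3 Grid Method for Convex Tension Problems

A *grid problem* is given by a connected digraph with $m$ arcs, a real vector $b$ of sum zero, and a bound $U=m^{O(1)}$. Each arc has an interval $I_e\subseteq[-U,U]$ with integer ends and a function $f_e=w_eg_e$, where $w_e\ge0$ is real. The function $g_e:I_e\to[-U,U]$ is convex, integer at integers, affine between them, and computable in constant time. The task is to minimize

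$$F(\phi)=\sum_ef_e(y_e(\phi))-b^\top\phi\quad\text{subject to}\quad y_e(\phi)\in I_e .$$

If the problem is feasible, total unimodularity gives an integer minimizer. In this section we fix one, $\phi^*$, with tensions $y^*$.

**Theorem 3.1.** *For fixed $\delta>0$, an integer minimizer of a feasible grid problem can be found with high probability in $O(m^{1+\delta})$ operations. The numbers $w_e,b_v$ are only compared and combined linearly with rational coefficients.*

Let $\gamma=m^{o(1)}$ be as in Appendix A. We choose $\alpha=m^{-o(1)}$ in Section 3.4, and put $\beta=\alpha/(\gamma\log m)$ and $\beta_0=\beta/(3\gamma)$. We assume $m$ is large. All step parameters are polynomially bounded, so rounding them and the sampling probabilities to $O(\log m)$ bits is absorbed by the error terms below.

### 3.1 A Density for Each Arc

Each arc holds a log-concave density $\pi_e(y)\propto\exp(x_ey-t_eg_e(y))$ on $I_e$, initially uniform. The vector $x$ need not satisfy flow conservation.

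We use a standard fact (see [17, Section 5]). For an absolute constant $c\in(0,1)$, a log-concave density with mean $\mu$ and standard deviation $\ell$ satisfies

$$\frac c\ell\,\mathbf 1_{|y-\mu|\le4c\ell}\ \le\ \pi(y)\ \le\ \frac1{c\ell}e^{-c|y-\mu|/\ell}.\tag{3}$$

To *refresh* an arc is to compute its mean $\mu_e$ and standard deviation $\ell_e$ within $\beta\ell_e$. Binary search and quadrature do this in $m^{o(1)}$ operations. We refresh whenever $t_e$ or $I_e$ changes, and whenever (A1) reports that $\ell_ex_e$ has moved by $\beta$. By (3), the stored values are always accurate to $O(\beta)\ell_e$.

When $\ell_e<m^{-3}$, we *freeze* the arc. We round $\mu_e$ to the nearest integer and set $\ell_e=\ell_0$, a sufficiently small inverse polynomial. Arcs with one-point intervals start frozen. The freezing is *wrong* if $\mu_e\ne y_e^*$. Until Section 3.4 we assume that no freezing has been wrong. The letter $Q$ denotes a component of the graph of frozen arcs.

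Let $f_e'$ be the right derivative. For an unfrozen arc, define

$$a_e=f_e'(\mu_e),\qquad \kappa_e=\ell_e\big(f'_e(\mu_e+c\ell_e)-f'_e(\mu_e-c\ell_e)\big).$$

A frozen arc keeps its last $a_e$ (or $0$) and has $\kappa_e=0$. Put

$$\tilde f_e(y)=f_e(y)-f_e(\mu_e)-a_e(y-\mu_e),\qquad d=b-Ba,\qquad\kappa=\sum_e\kappa_e .$$

Up to a constant, $F(\phi)=\sum_e\tilde f_e(y_e(\phi))-d^\top\phi$. Let $W$ be the least cost of routing $d$ in the undirected graph with lengths $\ell_e$, when frozen arcs are free.

Progress is measured by

$$\Psi=\sum_{e\text{ unfrozen}}\log\frac{m^4}{\pi_e(y_e^*)},$$

which starts at $O(m\log m)$. By (3), each operation below multiplies a density by at most a constant. Densities therefore stay $O(m^3)$, every term is nonnegative, and freezing cannot increase $\Psi$.

Suppose we add to $x$ a vector $\Delta$ with $\sum_e\ell_e|\Delta_e|\le\beta$. The term of $e$ changes by $\log\mathbb E_{\pi_e}e^{\Delta_ey}-\Delta_ey_e^*$. By (3), $\Psi$ changes by at most

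$$(\mu-y^*)^\top\Delta+O(\beta^2).\tag{4}$$

We run (A1) with lengths $\ell$ and gradients $\mu$. If it returns a ratio of at most $-\alpha/\gamma$, we add its circulation, scaled to size $\beta$. This is a *cycle step*. A circulation has $y^{*\top}\Delta=0$, so $\Psi$ drops by at least $\alpha\beta/(2\gamma)$. Otherwise the state is *stationary*.

**Lemma 3.2.** *In a stationary state there is a potential $p$ such that $|y_e(p)-\mu_e|\le2\alpha\ell_e$ for all $e$, $p-\phi^*$ is constant on each $Q$, $\|p-\phi^*\|\le2nU$, and*

$$\sum_e\tilde f_e(y_e^*)+d^\top(p-\phi^*)\le\tfrac{c_0}2\kappa-\tfrac{c_0}4W,\qquad c_0=c^3/8.\tag{5}$$

*Proof.* No circulation has ratio below $-\alpha$, so the difference constraints $|y_e(p)-\mu_e|\le\alpha\ell_e$ are solvable. Moving each coordinate by at most $n\alpha\ell_0$ makes $p$ exact on frozen arcs. By (3), $p$ is feasible, which bounds $\|p-\phi^*\|$.

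By duality, some $h$ that is constant on each $Q$ has $|y_e(h)|\le\ell_e$ and $d^\top h=W$. The potential $p'=p+c_0h/4$ satisfies $|y_e(p')-\mu_e|\le c_0\ell_e/2$. It is therefore feasible, and $\tilde f_e(y_e(p'))\le c_0\kappa_e/2$. Now (5) follows from $F(\phi^*)\le F(p')$. ∎

### 3.2 Random Steps

Suppose we have a demand vector $\hat d$ with

$$\sum_Q|\hat d(Q)-d(Q)|\le(W+\kappa)/(m^2U).\tag{6}$$

Suppose we also have a *routing* $\hat d=\sum_i\xi_i(\mathbf 1_{u_i}-\mathbf 1_{v_i})$, with amounts $\xi_i>0$ and lengths $\lambda_i\ge\mathrm{dist}_\ell(u_i,v_i)$. Let $Y=\sum_i\xi_i\lambda_i$. In a stationary state, a *random step* does one of two things.

- With probability $\kappa_e/(Y+\kappa)$, it multiplies $\pi_e$ by $\exp(-\beta_0\tilde f_e/\kappa_e)$ and normalizes.
- With probability $\xi_i\lambda_i/(Y+\kappa)$, it adds to $x$ a flow of value $\beta_0/\lambda_i$ from $u_i$ to $v_i$, of size at most $\beta$.

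The second action uses another copy of (A1), and $x$ is the sum of all contributions. This copy has zero gradients and an extra node joined to every node by a very long arc. Temporarily give the arcs from the extra node to $u_i$ and $v_i$ length $\lambda_i$, and give the first one gradient $-\lambda_i$. The minimum ratio is then at most $-1/3$. Scaled to gradient $-\beta_0$, the returned circulation has size at most $\beta$ and restricts to the required flow. What leaks through the other long arcs is an arbitrarily small inverse polynomial.

**Lemma 3.3.** *The expected change of $\Psi$ in a random step is at most*
$$-\frac{c_0\beta_0}5\cdot\frac{W+\kappa}{Y+\kappa}+O(\alpha\beta).$$

*Proof.* On one side of $\mu_e$, the slope of $\tilde f_e$ has magnitude at least $\kappa_e/(2\ell_e)$ beyond distance $c\ell_e$. By (3), $\tilde f_e\ge c\kappa_e/2$ with $\pi_e$-probability at least $c^2/2$. The normalizing constant in the first action is thus at most $1-c_0\beta_0$. So this action changes $\Psi$ by at most $\beta_0\tilde f_e(y_e^*)/\kappa_e-c_0\beta_0$.

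By (4), the second action changes $\Psi$ by at most $(p-\phi^*)^\top B\Delta+O(\alpha\beta)$.

Every $\tilde f_e(y_e^*)$ is nonnegative, so the expected change is at most
$$\frac{\beta_0}{Y+\kappa}\Big(\sum_e\tilde f_e(y_e^*)-c_0\kappa+\hat d^\top(p-\phi^*)\Big)+O(\alpha\beta).$$
Apply (5) and (6). ∎

### 3.3 Maintaining the Routing

Let $D=\max(\max_Q|d(Q)|,\max_e\kappa_e)$, maintained with priority queues.

If $D=0$ in a stationary state, then (5) gives $\tilde f_e(y_e^*)=0$ for all $e$. Any feasible potential with the frozen tensions and with all $\tilde f_e(y_e)=0$ is then optimal. These are integer difference constraints, so we finish with (A3).

Otherwise the algorithm works in *phases*. A phase starts in a stationary state, with $D_0=D$. It ends at the first stationary state with $D\le D_0/2$.

At the start of a phase, (5) gives $\tilde f_e(y_e^*)\le\Theta:=m^4UD_0$. The value $\tilde f_e(y_e^*)$ is an integer multiple of $w_e$, so it vanishes if $w_e>\Theta$. We *restrict* each such unfrozen arc, once, by conditioning $\pi_e$ on $\tilde f_e=0$. This cannot increase $\Psi$. It keeps a constant fraction of the mass, because $\kappa_e\le D_0$ is a multiple of $w_e\ell_e>D_0$ and so is zero. Afterwards $a_e$ is constant and $\kappa_e=0$.

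Call the arcs that are now neither frozen nor restricted *open*. They satisfy $|a_e|\le2Uw_e\le 2U\Theta$. Hence, at every random step of the phase,

$$D_0/(2m^3)\le W+\kappa\le m^{O(1)}D_0.\tag{7}$$

Let $d^0$ be $d$ without the contributions of open arcs. Let $\upsilon=D_0/m^{C}$ for a large constant $C$. A component is *active* if $|d^0(Q)|\ge\upsilon$ at the start of the phase. An open arc is *active* if $w_e\ge\upsilon$.

To form $\hat d$, place $d^0(Q)$ on one node of each active component and include the current contributions of the active arcs. Round each contribution to a multiple of $\upsilon$, and correct the sum at one node. For large $C$ and small $\ell_0$, (7) implies (6). It also implies that the optimal cost $\hat W$ of routing $\hat d$ under $\ell$ is at most $\frac32(W+\kappa)$.

Let $k\ge1$ be the number of active components and arcs. Over the whole run there are $O(m)$ pairs $(Q,d^0(Q))$, since these change only when an arc is frozen or restricted. Each pair or arc is active only while its value is within a factor $m^{O(1)}$ of $D_0$. As $D_0$ at least halves in each phase,

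$$\sum_{\text{phases}}k=O(m\log m).\tag{8}$$

Fix a large constant $L$ and put $\rho=(4m)^{1/L}$. Let $J\le L$ be the least integer with $\rho^J\ge k$. The routing is a union of levels $0,\dots,J$, each with its own sparsifier (A2).

To *rebuild* level $i$, subtract from $\hat d$ the demand routed by the higher levels. Make the support of the remainder the terminal set, and route the remainder optimally in the sparsifier by (A3). Each edge that carries flow becomes one term of the routing. The term is discarded when its edge changes.

Before each random step we draw $j\le J$ with $\Pr[j\ge i]=\rho^{-i}$ and rebuild levels $j,\dots,0$ in this order. The first step of a phase uses $j=J$. Level $0$ is always rebuilt, so all of $\hat d$ is routed.

The remainder at level $i<J$ is supported on the nodes touched since level $i+1$ was last rebuilt. Each touch therefore takes part in $O(\rho)$ rebuilds of level $i$ in expectation. Level $J$ has $O(k)$ terminals. Apart from initialization, which (8) covers, the expected amortized time per step is $\rho m^{o(1)}$.

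Call a random step *good* if $Y\le3(1+\gamma)^{L+1}(W+\kappa)$. By (7), $\omega=\lceil\log_2((W+\kappa)/D_0)\rceil$ ranges over $R=O(\log m)$ consecutive integers.

**Lemma 3.4.** *Let $T_r$ and $T_g$ be the expected numbers of random steps and good steps before a bounded stopping time. Then $T_r\le R^{L+1}T_g+O(R\rho m\log m)$.*

*Proof.* Consider one phase, and ignore its first step. Let $\omega_i$ be the largest value that $\omega$ had at the latest rebuilds of levels $i,\dots,J$, with $\omega_{J+1}=-\infty$. Call a step *$i$-high* if $\omega\ge\omega_i$ before $j$ is drawn. Every step is $(J+1)$-high.

A rebuilt level costs at most $\gamma$ times the sum of $\hat W$ and the costs of the higher levels. Costs do not grow between rebuilds. So every $0$-high step is good.

For $i<J$, follow the quantity $\omega_i-\omega_{i+1}\in[0,R-1]$. It is reset to $0$ when $j>i$ and is unchanged when $j<i$. When $j=i$, it can rise only in an $i$-high step. It falls by at least $1$ in a step that is $(i+1)$-high but not $i$-high.

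Among the steps with $j=i$, the $(i+1)$-high ones are therefore at most $R$ times as many as the $i$-high ones. The draw is independent of the past, so the same holds in expectation among all steps. For $i=J$, following $\omega_J$ gives the same bound with an additive term $R\rho^J\le R\rho k$. Chain these inequalities and use (8). ∎

### 3.4 Convergence to the True Solution

*Proof of Theorem 3.1.* The algorithm takes a cycle step when it can and a random step otherwise. Stop the analysis at termination, at the first wrong freezing, or after $m^2$ steps.

The sum of $\Psi$ and the number of remaining steps is a nonnegative supermartingale that starts at $O(m^2)$. Just before a wrong freezing, $|y_e^*-\mu_e|\ge\frac12$ and $\ell_e<m^{-3}$, so $\Psi=\Omega(m^3)$ by (3). A wrong freezing thus has probability $O(1/m)$.

Let $T_c$ be the expected number of cycle steps. Summing the expected changes of $\Psi$ gives
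$$\frac{\alpha\beta}{2\gamma}T_c+\frac{\Omega(\beta)}{\gamma(1+\gamma)^{L+1}}T_g\le O(m\log m)+O(\alpha\beta)\,T_r .$$
Take $\alpha=(2\gamma R)^{-L-3}$. Lemma 3.4 then gives $T_c+T_r\le\rho m^{1+o(1)}$.

With probability at least $1/2$, the algorithm therefore finds a minimizer within $m^{1+2/L+o(1)}$ operations. Choose $L>2/\delta$, make $O(\log m)$ runs with this time limit, and keep the best feasible output. ∎

Restricting $\phi_v-\phi_{\rm root}$ to $[0,1]$ for a new root and taking $g_e(y)=y_+$ shows that Theorem 3.1 also computes minimum cuts with real or infinite capacities.

## 4 Complexity Analysis of Solving Quadratic Flows Exactly

### 4.1 Measuring and Refining a Potential

The two procedures below take $O((n+m)^{1+\delta})$ operations and succeed with high probability.

**Lemma 4.1 (MEASURE).** *Given $H$ and $\phi$, we can find $\varepsilon$ with $\mathrm{err}_H(\phi)\le\varepsilon\le2m^2\,\mathrm{err}_H(\phi)$.*

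*Proof.* The definition of $\varepsilon$-optimality confines each $x_e$ to an interval, so one minimum cut tests it. The ends of these intervals are piecewise affine in $\varepsilon$, with $O(m)$ breakpoints in total, among which we count $0$.

If the test passes at $0$, return $0$. Otherwise binary search finds consecutive breakpoints with $\varepsilon_1<\mathrm{err}_H(\phi)\le\varepsilon_2\le\infty$. At $\varepsilon_1+\xi<\varepsilon_2$, a cut $S$ is violated by $v(S)-\xi w(S)$. Here $w(S)$ is a sum of at most $m$ *rates*, each equal to $0$ or to some $1/\eta_e$.

Let $V(\omega)$ be the largest $v(S)$ over cuts whose rates are all at most $\omega$. It is found by one minimum cut. If $V(0)>0$, or some arc has an empty interval, return $\varepsilon_2$. Otherwise
$$\mathrm{err}_H(\phi)=\min(\varepsilon_2,\varepsilon_1+\xi^*),\qquad \zeta/m\le\xi^*\le\zeta,$$
where $\zeta$ is the maximum of $V(\omega)/\omega$ over the positive rates.

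For a set $\Omega$ of positive rates, round every positive rate up to $\Omega\cup\{\infty\}$ and test the value $2\xi$. Cuts with an infinite rate are excluded. A violated cut yields $\omega\in\Omega$ with $V(\omega)/\omega>2\xi$, namely its largest rounded rate. We then set $\xi=V(\omega)/\omega$ and test again. If no cut is violated, then $V(\omega)/\omega\le2m\xi$ throughout $\Omega$.

Start with $\xi=0$, and let $\Omega$ be the first $1,2,4,\dots$ rates in a random order. After $O(\log m)$ updates, $\xi$ exceeds every ratio from the previous $\Omega$. The expected number of new ratios that exceed all previous ones is $O(1)$. So $O(\log^2m)$ cuts suffice in expectation, and restarting gives high probability. At the end $\xi\le\zeta\le2m\xi$, and we return $\min(\varepsilon_2,\varepsilon_1+2m\xi)$. ∎

**Lemma 4.2 (REFINE).** *Let $\varepsilon\ge\mathrm{err}_H(\phi)$ be positive and finite, and let $K=(n+m)^{O(1)}$. We can find $\phi'$ with $\|\phi'-\psi\|\le\varepsilon/K$ for every $\psi$ such that $\mathrm{err}_H(\psi)\le\theta:=\varepsilon/(4nK)$.*

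*Proof.* By Lemma 2.1, $\|\psi-\phi\|\le2n\varepsilon$. Add uncapacitated linear arcs that keep each $\phi'_v-\phi'_{v_0}$ within $2n\varepsilon$ of $\phi_v-\phi_{v_0}$. The potential $\psi$ remains $\theta$-optimal. On the grid $\phi+\theta\mathbb Z^V$, each tension now lies in a window of polynomially many points.

The KKT conditions describe a monotone curve of flow against tension for each arc. Crop it to a slightly larger window and move its at most two corners horizontally to the grid. For an uncapacitated linear arc, raise its cost to a grid point by an amount in $[\theta,2\theta]$. Then $\psi$ satisfies all hard constraints, and therefore so does some grid point.

The dual objective on the grid, divided by $\theta$, is a grid problem. Up to affine terms, each $g_e$ is zero, a hinge, or twice the integral of a unit-slope ramp with integer ends. Let $\phi'$ be its minimizer.

By duality there is a feasible flow whose entries are subgradients of the interpolated functions at $\phi'$. Interpolation moves each curve horizontally by at most $\theta$, and rounding moves it by at most $2\theta$. So $\phi'$ is $3\theta$-optimal for the enlarged network, and Lemma 2.1 gives $\|\phi'-\psi\|\le4n\theta$. ∎

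### 4.2 Trial Potentials

The *kinks* of an arc are the tensions $C_e$ and, if $u_e<\infty$, $C_e+\eta_eu_e$. The *distance* of a kink is its distance from $y_e(\phi^*)$. Regard each kink as an edge between the ends of its arc. Let $G_t$ be the multigraph of kinks of distance at most $t$.

On an arc between two components of $G_t$, the optimal flow follows one of three affine laws: $0$, $u_e$ or $(y_e-C_e)/\eta_e$. Suppose these laws are known, and let $T$ be a spanning forest of $G_t$. The *trial potential* puts each edge of $T$ at its kink and balances each component under these laws.

**Lemma 4.3.** *The trial potential $\phi$ exists and is unique up to a constant. If every edge of $T$ has distance at most $\tau$, then $\|\phi-\phi^*\|\le n\tau$.*

*Proof.* By nondegeneracy, every cut contains an arc whose optimal flow is strictly between its bounds. So arcs following the third law connect the components, and the contracted Laplacian system is solvable.

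Suppose the sorted values of $\phi-\phi^*$ have a gap larger than $\tau$. The nodes above it form a union of components. Under the affine laws, $\phi$ sends strictly more flow out of this set than $\phi^*$ does. This is impossible, since both balance it. ∎

We will change $T$ by three operations: exchanging an edge within a component, deleting an edge to split a component, and undoing the latest operation not yet undone.

**Lemma 4.4.** *Suppose $T$ starts as a spanning tree and at most $m'$ arcs between components have a nonzero law. After $O(n^2)$ preprocessing, each operation and each computation of the trial potential costs $O(m'+n^{1.529})$ amortized.*

*Proof.* Let $Q$ be the indicator matrix of the components. Write the balance equations as $Q^\top(\mathcal L\phi-b')=0$, where $\mathcal L$ is the Laplacian of the laws with $1$ added at $(v_0,v_0)$. Put
$$\Pi=Q(Q^\top\mathcal LQ)^{-1}Q^\top\mathcal L,\qquad\phi^0=Q(Q^\top\mathcal LQ)^{-1}Q^\top b'.$$
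The trial potential is $\phi^0+(I-\Pi)\psi$, for any $\psi$ with the prescribed tensions on $T$.

Arcs inside components affect neither $\Pi$ nor $\phi^0$. To split off a set $S$, first include the arcs across the split, and compute $h=(I-\Pi)\mathbf 1_S$. Since $Q^\top\mathcal Lh=0$, the updates are
$$\Pi\leftarrow\Pi+\frac{h(\mathcal Lh)^\top}{h^\top\mathcal Lh},\qquad\phi^0\leftarrow\phi^0+\frac{h^\top b'}{h^\top\mathcal Lh}\,h .$$
Undoing subtracts the same terms. It remains to apply $I-\Pi$ to a vector, and only the tensions of that vector on $T$ matter.

As in [21], store $\Pi$ as an explicit matrix $\Pi_0$ plus pending rank-one terms. Merge them every $n^a$ operations, with $a=0.529$, using (A4). At each merge, extend $T$ to a tree $T_0$ on all nodes. Compute $\Pi_0\psi$ and the images under $\Pi_0$ of all subtree indicators, in $O(n^2)$ operations.

Later, extend the current $T$ to a spanning tree by edges of $T_0$. Give these edges their old tensions when computing $\psi$, and tension zero when computing $\mathbf 1_S$. The resulting vector differs from the old $\psi$, or from $0$, by a combination of $O(n^a)$ subtree indicators. Applying $\Pi_0$ and the pending terms therefore costs $O(n^{1+a})$. ∎

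### 4.3 Operation Count for Quadratic Flows

**Lemma 4.5.** *An optimal flow can be recovered from an optimal potential in $O(m^{1+\delta})$ expected operations.*

*Proof.* The KKT conditions fix the flow except on linear arcs with $y_e=C_e$. On these we need any feasible flow, and we find one by isolation [18].

Give them independent random costs in $\{1,\dots,m^3\}$. Perturb the remaining demands as in Section 2.2, and add root arcs of cost $m^5$ plus a random cost. The dual of this linear problem is a grid problem.

Suppose its tight arcs contain a cycle. Then some optimal flow has a tight arc $e$ at one of its bounds. The optimal potential is also the unique optimal potential of the problem with $e$ fixed at that bound. That problem does not involve the cost of $e$, yet this cost equals the tension. Summed over arcs and bounds, this has probability $O(m^{-2})$.

Otherwise the tight arcs form a forest, which determines the flow. Set $\iota=0$. ∎

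**Algorithm 1.** Give the kinks random priorities, and start with all kinks present. Let $K=(n+m)^{10}$. Repeat:

1. Let $T$ be the minimum-priority spanning forest of $G_t$, and let $\phi$ be its trial potential.
2. Obtain $\varepsilon$ from MEASURE. If $\varepsilon=0$, return $\phi$.
3. Obtain $\phi'$ from REFINE with accuracy $\varepsilon/K^2$.
4. Choose a new $t\in[\varepsilon/K,2\varepsilon/K]$ that is more than $\varepsilon/K^2$ away from every kink distance measured at $\phi'$. Read $G_t$ and the affine laws from $\phi'$.

**Theorem 4.6.** *For fixed $\delta>0$, a feasible instance of (2) with arbitrary real data and finite capacities can be solved exactly in $O(nm^{1+\delta}+n^{2.53})$ expected operations.*

*Proof.* Step 4 is possible because there are $O(m)$ kinks, and it is correct by Lemma 4.2. Let $\tau$ be the largest distance on $T$. Lemmas 2.1, 4.1 and 4.3 give $\varepsilon=O(m^2n\tau)$. So the new $t$ is below $\tau$, and every round removes an edge of $T$ permanently.

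We count forest edges by the sampling argument of [14]. Suppose the $i$-th kink in priority order is ever in $T$. Then it lies in the minimum-*distance* spanning forest of the first $i$ kinks, with ties broken in a fixed way. Distances do not depend on priorities, so this has probability at most $n/i$.

The expected numbers of rounds and forest operations are therefore $O(n\log m)$. Lemmas 4.1, 4.2, 4.4 and 4.5 give the time bound. We impose a time limit, check the KKT conditions at the end, and restart on failure. ∎

## 5 Accelerated Algorithm for Sparse Plans

Consider the complete bipartite network of Section 2.1, with $N\le2n+2$ nodes. Algorithm 1 reads all its arcs in each round. We now replace it by small networks that are valid as long as little progress has been made.

Let $\sigma_e=C_e-y_e(\phi^*)$, so that $G_t=\{e:|\sigma_e|\le t\}$. Let $E_t^+=\{e:\sigma_e<-t\}$. Let $\tau_0$ be the largest $|\sigma_e|$ that vanishes at $\iota=0$, or $0$ if there is none.

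Suppose we know $Z\ge\max(N,\mathrm{nnz})$, and put $D=\lceil Z/N\rceil$. Every arc of $E^+_{\tau_0}$ carries flow in every unperturbed optimal plan. Hence $|E_t^+|\le Z$ for $t\ge\tau_0$.

### 5.1 Labels

The following structure adapts least-element lists [7] and distance oracles [23]. Fix a large constant $k$, let $q=\lceil 20N^{1/k}\ln N\rceil$, and choose two independent random orders of the nodes.

For $0\le d\le k$, let $B_d(v)$ be the set of ends of $d$-edge walks from $v$ in $G_t$. For each of the first $q$ nodes $h\in B_d(v)$ in the first order, take the lexicographically first such walk to $h$ in the second order. This walk is a *label* at $v$ with *hub* $h$.

The *distance* of a label is the largest $|\sigma_e|$ on it. As $t$ decreases, a label disappears only when $t$ falls below its distance.

**Lemma 5.1.** *With probability $1-o(1)$, the ends of every edge of every $G_t$ have labels with a common hub, and only $\tilde O(Nq)$ labels occur over all $t$.*

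*Proof.* For an edge $ij$ we have $B_0(i)\subseteq B_1(j)\subseteq B_2(i)\subseteq\cdots$. Among the first $k+1$ sets, two consecutive ones have size ratio at most $N^{1/k}$. The first node of the smaller set is among the first $q$ of the larger, except with probability $N^{-20}$. Take a union bound over edges and graphs $G_t$.

For a fixed decreasing sequence of sets, only $O(q\log N)$ elements are ever among the first $q$, with high probability. This is the usual record count, and it bounds the number of hubs for each $(v,d)$.

For fixed $(v,d,h)$, the possible first steps also form a decreasing sequence of sets. So the first step takes $O(\log N)$ values. By induction on $d$, there are $O(\log N)^d$ walks. ∎

Given a constant-time membership test for a later graph $G_{t'}$, we find the labels that disappear in $O(Nq)$ time. The suffix of a label is a label. We can therefore recompute each affected list from the neighbors' lists, in increasing order of $d$, in $\tilde O(Nq)$ time.

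The union of the labels spans every component of $G_t$. We keep the forest $T$ inside this union and retain its edges whenever possible. Each label change then causes $O(1)$ forest operations.

### 5.2 A Sparse Network

For a label $\lambda$ from $v$ to $h$, let $a_\lambda$ be the value of $\phi_v-\phi_h$ when all its edges are at their kinks. Put $z_\lambda=\pm(\phi_v^*-\phi_h^*-a_\lambda)$, with the plus sign for rows and the minus sign for columns. Then $|z_\lambda|$ is at most $k$ times the distance of $\lambda$.

Labels $\lambda$ at row $i$ and $\mu$ at column $j$ with the same hub share an *entry*

$$M_{\lambda\mu}=C_{ij}-a_\lambda+a_\mu=\sigma_{ij}+z_\lambda+z_\mu.\tag{9}$$

Each label keeps its $O(N)$ entries in a search tree. This costs $\tilde O(N)$ per label change. Entries of arcs in $E_t^+$ are skipped in what follows.

For an integer $P\ge1$, let $P'=(k+2)DP$. Let $\alpha_\lambda$ be the $(P'+1)$-th smallest entry of $\lambda$, or $\infty$ if there is none. The network $H_P$ has the original demands and the following arcs.

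1. The arcs of $E_t^+$, and the arcs of the $P'$ smallest entries of each label.
2. The arcs of entries at most $2kt$, collected label by label in decreasing order of $\alpha_\lambda$, up to a total of $6(k+2)^2qZP$ entries.
3. One uncapacitated linear *hub arc* for each label with finite $\alpha_\lambda$, omitting loops. For a row $i$ it is $(i,h)$, with cost $\alpha_\lambda+a_\lambda$. For a column $j$ it is $(h,j)$, with cost $\alpha_\lambda-a_\lambda$.

Building $H_P$ takes $\tilde O(qZP)$ operations. The cost of a hub arc minus its tension at $\phi^*$ is $\alpha_\lambda-z_\lambda$. We call this its *slack*.

Progress is counted by a measure $\nu$ on $(\tau_0,\infty)$, with the following atoms:

- mass $1$ at the distance of each label that ever occurs;
- mass $1/N$ at $\sigma_e$, for each arc with $\sigma_e>0$;
- mass $1/D$ at $-\sigma_e$, for each arc with $\sigma_e<0$.

By Lemma 5.1, its total mass is $\tilde O(Nq)$. For $t>\tau_0$, define
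$$\tau_P(t)=\min\{\tau\ge\tau_0:\ \nu((\tau,4kt])\le P\}.$$

**Lemma 5.2.** *Let $\tau=\tau_P(t)$ and $\bar\tau=(k+1)\tau$. Then $\mathrm{err}_{H_P}(\phi^*)\le3\bar\tau$, and $H_P$ contains every arc with $\sigma_e<-4\bar\tau$.*

*Proof.* Call a current label *bad* if its distance exceeds $\tau$. At most $P$ labels are bad. At most $DP$ arcs have $\sigma_e\in[-t,-\tau)$, and each gives a fixed label at most $k+1$ entries.

So one of the $P'+1$ smallest entries of $\lambda$ has $\sigma_e\ge-\tau$ and a partner label that is not bad. By (9), $\alpha_\lambda\ge z_\lambda-\bar\tau$. Thus every slack is at least $-\bar\tau$.

Next consider the labels with $\alpha_\lambda>2\bar\tau$, and their entries that are at most $2kt$. These entries have $\sigma_e\le4kt$. They are of three kinds.

- At most $2(k+1)NP$ involve a bad label.
- At most $2(k+1)^2qNP$ have $\sigma_e>\tau$.
- The rest are at most $(2k+1)\tau<\alpha_\lambda$, so there are at most $P'$ per label.

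The total is within the limit in item 2, so all of them are collected.

Now let $ij$ be an arc with $\sigma_{ij}\le0$ that is missing from $H_P$. It lies in $G_t$, so it has an entry $M=M_{\lambda\mu}\le2kt$. Item 1 gives $M\ge\max(\alpha_\lambda,\alpha_\mu)$, and item 2 gives $\alpha_\lambda,\alpha_\mu\le2\bar\tau$. By (9), the two slacks sum to
$$\alpha_\lambda+\alpha_\mu-M+\sigma_{ij}\le2\bar\tau+\sigma_{ij}.$$
Each slack is at least $-\bar\tau$. So each is at most $3\bar\tau$, and $\sigma_{ij}\ge-4\bar\tau$.

Take an optimal flow and reroute each missing arc through its hub. The resulting flow certifies that $\phi^*$ is $3\bar\tau$-optimal for $H_P$. ∎

### 5.3 Operation Count for Regularized POT

The algorithm does not know $\tau_P(t)$, so it cannot tell when $H_P$ stops being valid. We let it continue regardless, and let a larger network correct the result.

Put $\rho=2\lceil N^{1/k}\rceil$ and $P_j=\rho^j/2$. The *state* consists of $t$, the labels, $E_t^+$ and $T$. It is *valid* if $t>\tau_0$ and these objects are as defined above.

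**Algorithm 2 ($\mathrm{SOLVE}_j$).** If $j=0$, return the trial potential. Otherwise build $H=H_{P_j}$ and repeat $\rho$ times:

1. Call $\mathrm{SOLVE}_{j-1}$ to get $\phi$. Obtain $\varepsilon$ from MEASURE on $H$.
2. Obtain $\phi'$ from REFINE on $H$, with accuracy $\varepsilon/K^2$.
3. Draw $t'$ from $N^6$ equally spaced values in $[\varepsilon/K,2\varepsilon/K]$.
4. Update the state to $t'$, using $\phi'$ in place of $\phi^*$. Look for $E_{t'}^+$ only among the original arcs in $H$.

Leave the loop early in any of these cases:

- $\varepsilon\in\{0,\infty\}$;
- an operation is undefined or exceeds its time bound;
- $|E_{t'}^+|>Z$;
- this call would change more than $2P_j$ labels in total.

Finally, undo this call's changes to the state and return the $\phi$ with the smallest $\varepsilon$. The parameter $K=N^{O(1)}$ depends on $j$ and is chosen in the next proof.

**Lemma 5.3.** *For each fixed $j\le k+2$ there is $K_j=N^{O(1)}$ such that, with probability $1-o(1)$, every call of $\mathrm{SOLVE}_j$ from a valid state returns $\phi$ with $\|\phi-\phi^*\|\le K_j\,\tau_{P_j}(t)$.*

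*Proof.* For $j=0$ we have $P_0<1$, so no current label has distance above $\tau_{P_0}(t)$. Lemma 4.3 gives $K_0=N$.

Let $j\ge1$. Let $A=N^{O(1)}$ bound the factor in Lemma 4.1, and set $K=N^8AK_{j-1}$. In each draw, $t'$ is within $\varepsilon/K^2$ of some $|\sigma_e|$ with probability $O(N^{-4})$. There are $O(N^2)$ draws in all. We assume that this never happens and that no randomized subroutine fails.

Let $\tau=\tau_{P_j}(t)$, so that $\mathrm{err}_H(\phi^*)\le3(k+1)\tau$. If some round has $\varepsilon\le K^3\tau$, Lemma 2.1 proves the claim with $K_j=2NK^3$, whatever later rounds do. Suppose instead that every round has $\varepsilon>K^3\tau$.

Consider a round that starts from a valid state with threshold $t_i\le t$. Write $s_i=\tau_{P_{j-1}}(t_i)$. By induction and Lemma 2.1,
$$\varepsilon\le A\big(K_{j-1}s_i+3(k+1)\tau\big),\qquad\text{and hence}\qquad\varepsilon\le2AK_{j-1}s_i .$$
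The next threshold therefore satisfies
$$K^2\tau<t_{i+1},\qquad4kt_{i+1}<s_i\le4kt_i.\tag{10}$$

Lemma 4.2 applies with $\psi=\phi^*$, so $\phi'$ classifies every arc correctly at the threshold $t_{i+1}$. By Lemma 5.2, $H$ contains $E^+_{t_{i+1}}$. Thus the next state is valid.

Since $t_{i+1}>\tau$, at most $P_j$ labels have disappeared, and no more than that have been created. So the loop does not stop early, and all $\rho$ rounds satisfy (10).

The intervals $[s_i,4kt_i]$ are then disjoint subsets of $(\tau,4kt]$. Each has $\nu$-mass greater than $P_{j-1}$, by the minimality of $s_i>\tau_0$. Their total mass exceeds $\rho P_{j-1}=P_j$, which contradicts the definition of $\tau$. ∎

**Theorem 5.4.** *For fixed $\delta>0$, an exact minimizer of (1), with arbitrary real data, can be computed in*
$$O\big(n^{2.53}+n^{1+\delta}\,\mathrm{nnz}\big)$$
*expected operations. The value of $\mathrm{nnz}$ need not be known.*

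*Proof.* Start with $t=(N+1)(1+\max_e|C_e|+\|b\|_1\max_e\eta_e)$. Lemma 2.1, applied to the zero potential, shows that $G_t$ is complete and $E_t^+$ is empty. This valid state is built in $\tilde O(N^2q)$ operations.

Call $\mathrm{SOLVE}_{k+2}$. For large $N$, $P_{k+2}$ exceeds the total mass of $\nu$. By Lemma 5.3, the error is at most $K_{k+2}\tau_0$, which vanishes at $\iota=0$. We obtain an optimal potential, and Lemma 4.5 gives the plan.

There are at most $\rho^{k+2-j}$ calls at level $j$. Each runs at most $\rho$ rounds on a network with $O(qZP_j)$ arcs, whether or not its state is valid. Apply Theorem 3.1 with exponent $1+1/k$. These rounds and the label updates then cost $N^{1+O(1/k)}Z$ in total.

There are $O(\rho^{k+2})=O(N^{1+2/k})$ forest operations and trial potentials. By Lemma 4.4, each costs $O(Z+N^{1.529})$. For large $k$, the total is $O(N^{2.53}+N^{1+\delta}Z)$.

Finally, try $Z=N,2N,4N,\dots$, with $O(\log N)$ attempts for each value, and keep repeating once $Z\ge N^2$. Accept only a plan and potential that satisfy the KKT conditions. ∎

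**Remark.** Both algorithms derive each threshold afresh from a trial potential, which solves a linear system with coefficients from the input. The entries of $\Pi$ are ratios of determinants of the same kind. For rational input, all numbers therefore have polynomial length in lowest terms.

## 6 Conclusions

Regularized POT can be solved exactly, support included, in a number of operations that depends only on the dimension and on the sparsity of the answer. The same approach lowers the strongly polynomial bound for convex quadratic flows from $O(m^4\log m)$ to $O(nm^{1+\delta}+n^{2.53})$, at the price of randomization.

The results are theoretical. They rely on fast matrix multiplication and on data structures with large subpolynomial overheads. For fully dense plans our bound is $O(n^{3+\delta})$. It remains open whether the problem is as easy as solving a single linear system.

## Appendix A: Guarantees for the Cited Algorithms

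The results below are deterministic. In (A1)–(A3), all data have $O(\log m)$ bits, and $\gamma=m^{o(1)}$ is a common bound on the overheads.

**(A1) Minimum-ratio cycles [5, Section 3].** There is a data structure for a graph with lengths $\ell_e>0$ and gradients $g_e$ that may be changed one arc at a time. A query returns an implicit circulation $\Delta$, the value $g^\top\Delta$, and a *size* $\lambda\ge\sum_e\ell_e|\Delta_e|$ such that
$$\frac{g^\top\Delta}\lambda\le\frac1\gamma\min_{B\Delta'=0}\frac{g^\top\Delta'}{\sum_e\ell_e|\Delta'_e|}.$$
A multiple of $\Delta$ of size at most $\beta$ can be added to an implicitly stored vector $x$. Entries of $x$ can be read, and an arc is reported once $\ell_ex_e$ has moved by $\beta$. Initialization takes $m\gamma$ time, and each operation takes amortized time $\gamma$.

**(A2) Vertex sparsifiers [15, Theorem 1.1 and Section 4.3].** Under changes to the edges and to a terminal set $A$, one can explicitly maintain a graph with $(|A|+1)\gamma$ edges on a subset of the nodes containing $A$. Its distances are at least the true distances, and at most $\gamma$ times the true distances between terminals. Initialization takes $m\gamma$ time, and each update takes time $\gamma$.

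**(A3) Integer flows [3].** A minimum-cost flow problem with $k$ arcs and integer data can be solved exactly in $k^{1+o(1)}\operatorname{polylog}m$ time. The same holds for a system of $k$ integer difference constraints.

**(A4) Rectangular products [16].** For $a=0.529$, an $n\times n^a$ matrix and an $n^a\times n$ matrix can be multiplied in $O(n^{1+2a})$ operations.
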